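# Learning Without a Trace: the Exact Cost of Membership Privacy in High Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an accurate learner must reveal about which examples it was trained on. We study Gaussian linear regression with $n/d\to\alpha$, allow the learner to be any randomized algorithm, and give the attacker the released model and the data distribution. At every level of prediction risk, the least possible leakage, measured by mutual information, is the value of an explicit convex program in two scalars. Without label noise, a learner can make the advantage of every membership attack vanish and still predict well. For $1/3\le\alpha<1$, the best such learner has exactly $4/3$ times the risk of the minimum norm interpolant. The same holds if the attacker also knows $o(n)$ training examples. If the labels are noisy, or if the attacker knows a constant fraction of the training set, vanishing advantage forces trivial risk.

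## 1 Introduction

A trained model usually behaves differently on its training examples than on fresh ones, and membership inference attacks exploit this difference (Shokri et al., 2017; Yeom et al., 2018). The customary remedies are to regularize, to shrink the model, or to add noise. In high dimensions their effects can be surprising: for overparameterized linear regression, Tan et al. (2022) show that a ridge penalty can help the attacker. Tracing theorems show that in many problems some leakage is unavoidable (Dwork et al., 2015; Attias et al., 2024), but they do not identify the best defense.

This leaves a design question: among all learners of a given accuracy, which one leaks least? Nasr et al. (2018) cast the question as a game and approach it by adversarial training. Tan et al. (2023), who analyze logistic regression, leave open which losses, regularizers and feature distributions make a high dimensional linear model most private. We fix the Gaussian linear regression model, place no restriction on the learner, and solve

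$$
\text{minimize}\quad \mathsf{Leak}(U):=I(U;Z\mid\theta)\qquad\text{subject to}\quad \mathsf{Risk}(U)\le R. \tag{1}
$$

Here $U$ is everything the learner releases, $Z$ is a random training example, and $\theta$ is the true parameter. The objective is the Kullback–Leibler divergence between the attacker's view of a member and of a non-member.

We find the exact limit of problem (1) under proportional asymptotics (Theorem 1). The proof shows that only three second moments of the training predictions matter. Duality describes all the values these moments can take, and polynomial filters of the sample covariance attain them with no additional leakage. We then ask when the attacker's advantage can vanish. With label noise this rules out learning. Without label noise it does not, and we give the optimal risk in closed form (Theorem 2). Finally, we show that such hiding is possible when the attacker knows a vanishing fraction of the other training examples, and impossible when the fraction is positive (Theorem 3).

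### 1.1 Related work

Sharp analyses of membership inference usually fix the learner. Sankararaman et al. (2009) treat the empirical mean, Tan et al. (2022) treat least squares and ridge regression, and Tan et al. (2023) treat regularized logistic regression. Dwork et al. (2024) compute the exact error of several differentially private algorithms in the proportional regime. Farokhi and Kaafar (2020) and Aubinais et al. (2023) relate the success of attacks to divergences, and Haghifam et al. (2025) study how much population data an attacker needs. Our leakage is the individual-sample mutual information of Bu et al. (2020). Matching the behavior of a model on training and test data is a known empirical defense (Nasr et al., 2018; Li et al., 2021).

Lower bounds that hold for every learner come from tracing arguments (Dwork et al., 2015; Attias et al., 2024; Voitovych et al., 2025) and, in regression, from the score attack (Cai et al., 2021, 2023). These determine rates rather than constants. In the proportional regime both risk and leakage are of constant order, so the constants are the whole question. Moreover, the score bound for regression vanishes with the label noise. To our knowledge, neither the optimal trade-off nor the optimal risk at vanishing advantage was known at any aspect ratio.

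Our proofs use the score identity behind these attacks and a leave-one-out expansion of the kind in El Karoui et al. (2013). They also use a technique of Cheng et al. (2022), who minimize Bayes risk over all estimators under a nonconvex constraint on training error by dualizing it and integrating against the Marchenko–Pastur law.

## 2 Problem formulation

The learner observes examples $Z_i=(x_i,y_i)$ with

$$y_i=x_i^\top\theta+\sigma w_i,\qquad i=1,\dots,n.$$

We write $X\in\mathbb R^{n\times d}$ for the design matrix and $y$ for the vector of labels.

**Assumption A1** (Gaussian model and proportional asymptotics). The variables $\theta\sim\mathsf N(0,I_d/d)$, $x_i\sim\mathsf N(0,I_d)$ and $w_i\sim\mathsf N(0,1)$ are independent. The noise level $\sigma\ge0$ is fixed, $n/d\to\alpha\in(0,\infty)$, and either $\sigma>0$ or $\alpha<1$.

The last condition excludes only the case in which the Bayes risk tends to zero.

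**Assumption A2** (Arbitrary learners). A learner is any randomized map from the data to a release $U$ in a standard Borel space, and $U$ determines a measurable predictor $f_U$. The examples are shuffled uniformly before the learner sees them.

Shuffling makes $Z_n$ a uniformly random member of the training set, and it makes the $Z_i$ exchangeable given $(\theta,U)$. For a fresh input $x$, the risk is $\mathsf{Risk}=\mathbb E(f_U(x)-x^\top\theta)^2$. The zero predictor has risk $1$.

The attacker sees $\theta$, the release $U$, a number $k<n$ of known training examples, and a target. The target is either $Z_n$ or a fresh example $Z'$ drawn with the same $\theta$. Let $P_k^{\rm in}$ and $P_k^{\rm out}$ be the laws of $(\theta,U,Z_{1:k},Z_n)$ and $(\theta,U,Z_{1:k},Z')$. We define

$$
\mathsf{Leak}_k=\mathrm{KL}(P_k^{\rm in}\,\|\,P_k^{\rm out})=I(U;Z_n\mid\theta,Z_{1:k}),\qquad
\mathsf{Adv}_k=\mathrm{TV}(P_k^{\rm in},P_k^{\rm out}).
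$$

Thus $\mathsf{Adv}_k$ is the largest gap between the true and false positive rates of any attack. Both quantities are nondecreasing in $k$, and Pinsker's inequality gives $\mathsf{Adv}_k^2\le\mathsf{Leak}_k/2$. The standard membership game has $k=0$, and in that case we drop the subscript.

Let

$$M=X^\top X/d,\qquad h=X^\top y/d,\qquad m=(M+\sigma^2I)^\dagger h.$$

The vector $m$ is the posterior mean of $\theta$. Its risk converges to the unique root $R_*\in(0,1)$ of

$$(1-R_*)(R_*+\sigma^2)=\alpha R_*. \tag{2}$$

When $\sigma=0$, $m$ is the minimum norm interpolant and $R_*=1-\alpha$. Throughout, we write

$$r=\sqrt\alpha,\qquad q=1-R_*,\qquad \lambda=R_*/q,\qquad \bar\theta=\theta/\|\theta\|,\qquad s_i=x_i^\top\bar\theta.$$

A *spectral learner* releases the linear predictor

$$\hat\theta=p_1(M)h+p_2(M)\xi+\tau\xi',$$

where $p_1,p_2$ are polynomials, $\tau\ge0$, and $\xi,\xi'\sim\mathsf N(0,I_d/d)$ are independent noise vectors. At any fixed degree it runs in time $O(nd)$.

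## 3 Main results

### 3.1 The optimal trade-off

We first describe the solution informally; Section 4 gives the proof. Rescale a linear predictor so that it equals $a\bar\theta+e$, with $e$ a unit vector orthogonal to $\theta$. Its best multiple has risk about $1/(1+a^2)$. For a non-member, the triple $(x^\top\bar\theta,w,x^\top e)$ is standard normal. For members, set $g_i=x_i^\top e$ and consider

$$c=\mathbb E[s_ig_i],\qquad Q=\mathbb E[g_i^2].$$

The score identity forces the remaining moment to be $\mathbb E[w_ig_i]\approx\sigma a/\alpha$. Among all laws with these moments, the Gaussian is closest to the standard normal. Its divergence is

$$
\ell(a,c,Q)=\tfrac12\big(Q-1-\log(Q-\kappa)\big),\qquad \kappa:=c^2+\frac{\sigma^2a^2}{\alpha^2},
$$

where we set $\ell=\infty$ if $Q\le\kappa$.

It remains to find which triples $(a,c,Q)$ a learner can produce. For a dual variable $\zeta\in\mathcal J:=[-1,\min\{1,r\}]$, define

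$$
\Phi_\zeta(a,c,Q)=1-\frac\zeta r+\zeta^2+\zeta r(Q-1)-\alpha\kappa-\lambda\Big(rc+\zeta a-\frac ar\Big)^2. \tag{3}
$$

The attainable triples form the convex set

$$\mathcal F=\{(a,c,Q):\Phi_\zeta(a,c,Q)\ge0\ \text{ for all }\zeta\in\mathcal J\}.$$

Writing $a_R=\sqrt{1/R-1}$, we arrive at the convex program

$$
L(R)=\min_{c,\,Q}\ \{\ell(a_R,c,Q):(a_R,c,Q)\in\mathcal F\}. \tag{4}
$$

We also define a threshold $R_0$ by

$$
\frac{R_0}{1-R_0}=\max_{\zeta\in\mathcal J}\frac{\sigma^2(1-\zeta/r)+\lambda(1-r\zeta)^2}{\alpha(1-\zeta/r+\zeta^2)}. \tag{5}
$$

**Theorem 1.** *Let Assumptions A1 and A2 hold, and let $R\in[R_*,1]$.*

*(i)* **(optimal leakage)** *Every sequence of learners with $\limsup\mathsf{Risk}\le R$ has $\liminf\mathsf{Leak}\ge L(R)$. Some sequence of spectral learners has $\mathsf{Risk}\to R$ and $\mathsf{Leak}\to L(R)$.*

*(ii)* **(threshold)** *We have $R_*<R_0<1$ and*

$$L(R)\ge\frac{\sigma^2(1-R)}{2\alpha^2R},$$

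*with equality if and only if $R\ge R_0$.*

*(iii)* **(leakage at the Bayes risk)** *If $\sigma=0$, then $L(R_*)=\infty$. Otherwise*

$$L(R_*)=\frac1{2\alpha}+\log\Big(1+\frac{R_*}{\sigma^2}\Big)-\frac{R_*}{R_*+\sigma^2}.$$

The bound in part (ii) is what the score identity gives by itself. It is exactly tight above $R_0$ and strictly loose below $R_0$. The gap can be arbitrarily large: for $\alpha<1$ and $\sigma\to0$, the score bound at $R_*$ tends to zero, while $L(R_*)$ diverges.

The theorem also constrains worst-case privacy. If a learner is $\rho$-zCDP under replacement of one example (Bun and Steinke, 2016), its outputs on neighboring datasets have KL divergence at most $\rho$. Convexity gives $\mathsf{Leak}\le\rho$, so a limiting risk $R\le1$ must satisfy $L(R)\le\rho$.

### 3.2 Vanishing advantage

We say that a sequence of learners *hides* if $\mathsf{Adv}\to0$. This is weaker than $\mathsf{Leak}\to0$, since it lets the learner expose a vanishing fraction of its examples completely. That freedom turns out to have no value.

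**Theorem 2.** *Let Assumptions A1 and A2 hold.*

*(i)* **(noisy labels)** *If $\sigma>0$, every sequence that hides has $\liminf\mathsf{Risk}\ge1$.*

*(ii)* **(cost of hiding)** *If $\sigma=0$, every sequence that hides has $\liminf\mathsf{Risk}\ge R_0$, and some sequence of spectral learners hides with $\mathsf{Risk}\to R_0$. In this case*

$$
R_0=\begin{cases}\dfrac43(1-\alpha) & \text{if } 1/3\le\alpha<1,\\[2mm] \dfrac{(1-\alpha)^3}{(1-\alpha)^3+\alpha^3} & \text{if } 0<\alpha\le1/3.\end{cases}
$$

We give the proof in Appendix C. In the noiseless model the minimum norm interpolant has risk $1-\alpha$ and advantage $1$. For $\alpha\ge1/3$, one third more risk removes the advantage entirely.

The case $n=d/2$ shows what an optimal learner looks like. Consider

$$\hat\theta=\frac43\Big(X^\dagger y-\frac{X^\top y}{2d}\Big).$$

This equals $\frac43f(M)\theta$, where $f(0)=0$ and $f(t)=1-t/2$ for $t>0$. Under the limiting spectral law $\mu$ of $M$,

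$$\int f\,d\mu=\int\frac t\alpha f\,d\mu=\frac14,\qquad \int f^2\,d\mu=\int\frac t\alpha f^2\,d\mu=\frac3{16}.$$

The unweighted integrals are moments of test predictions, and the weighted ones are moments of training predictions. They agree, so $c=0$ and $Q=1$, and the risk tends to $2/3$. Polynomial approximations of this estimator, with a small amount of added noise, attain Theorem 2.

The filter $f$ is negative on the largest eigenvalues. By contrast, the ridge filter increases in $t$ and is therefore positively correlated with $t$. Ridge regression thus has $c>0$ at every fixed penalty and every fixed level of isotropic output noise.

### 3.3 Attackers who know part of the training set

**Theorem 3.** *Let Assumptions A1 and A2 hold, and fix a sequence $k=k(n)<n$.*

*(i)* **(vanishing fraction)** *If $k/n\to0$, then Theorems 1 and 2 hold with $\mathsf{Leak}_k$ and $\mathsf{Adv}_k$ in place of $\mathsf{Leak}$ and $\mathsf{Adv}$.*

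*(ii)* **(positive fraction)** *If $\liminf k/n>0$ and $\mathsf{Adv}_k\to0$, then $\liminf\mathsf{Risk}\ge1$, even when $\sigma=0$.*

The proof is in Appendix D.

## 4 Proof of Theorem 1

### 4.1 Reduction by duality

We reduce the theorem to four lemmas, which we prove in Appendix B. For $\varphi\in\mathbb R^d$, define

$$\mathsf{stat}(\varphi)=(A,H,N,T)=\big(m^\top\varphi,\ h^\top\varphi,\ \|\varphi\|^2,\ \varphi^\top M\varphi\big).$$

These four numbers involve only the data and $\varphi$. The first lemma shows that they determine the moments that the attacker can test.

**Lemma 4.1.** *Let $u$ be a unit vector computed from the data and independent randomness. Let $\varphi=\beta u$, where the scalar $\beta=O_P(1)$ may depend on $\theta$. Then, up to $o_P(1)$ errors,*

$$
\bar\theta^\top\varphi=A,\quad \frac1n\sum_is_ix_i^\top\varphi=\frac{H-\sigma^2A}\alpha,\quad \frac1n\sum_iw_ix_i^\top\varphi=\frac{\sigma A}\alpha,\quad \frac1n\sum_i(x_i^\top\varphi)^2=\frac T\alpha.
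$$

Accordingly, a triple $(a,c,Q)$ corresponds to the statistics

$$\mathsf t(a,c,Q)=\big(a,\ \alpha(a+c)+\sigma^2a,\ 1+a^2,\ \alpha(a^2+2ac+Q)\big).$$

Let $\omega=q/r$. Equation (2) gives $q\le\alpha$, and $q<1$, so $\omega<1$. Define

$$
B_\zeta(t)=1+\zeta^2+\frac\zeta r(t-1-\alpha),
$$

$$
\Psi_\zeta(A,H,N,T)=B_\zeta(0)N+\frac\zeta rT-\frac{(1-\zeta\omega)A^2}q-\frac{\big(qH/\alpha-(1-\zeta\omega)A\big)^2}{q\omega^2}.
$$

The second lemma is a dual certificate that holds for all vectors at once.

**Lemma 4.2.** *We have $\Psi_\zeta(\mathsf t(a,c,Q))=\Phi_\zeta(a,c,Q)$. For each $\zeta$ in the interior of $\mathcal J$, the matrix $B=B_\zeta(M)$ is positive definite with probability tending to one, and uniformly in $\varphi$,*

$$\Psi_\zeta(\mathsf{stat}(\varphi))=(\varphi-\psi)^\top B(\varphi-\psi)+o_P(1)\|\varphi\|^2. \tag{6}$$

*Here $\psi$ is a linear combination of $B^{-1}m$ and $B^{-1}h$ with coefficients $O_P(1)\|\varphi\|$.*

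The third lemma shows that there is no duality gap.

**Lemma 4.3.** *Every point of $\mathcal F$ is a limit of triples $(a,c,Q)$ with the following property: there are fixed polynomials $p_1,p_2$ such that $\tilde\theta=p_1(M)h+p_2(M)\xi$ satisfies $\mathsf{stat}(\tilde\theta)\to\mathsf t(a,c,Q)$ in probability.*

The last lemma shows that such a learner leaks nothing beyond its second moments.

**Lemma 4.4.** *Let $\tilde\theta$ and $(a,c,Q)$ be as in Lemma 4.3, with $Q>\kappa$. For every fixed $\tau>0$ and every $k=o(n)$, the release $U=\tilde\theta+\tau\xi'$ has $\limsup\mathsf{Leak}_k\le\ell(a,c,Q)$.*

### 4.2 Main proof of Theorem 1

The function $\Phi_\zeta$ is an affine function of $Q$ minus a positive semidefinite quadratic form in $(a,c)$. Hence $\mathcal F$ is closed and convex. It is also bounded: $\zeta=0$ bounds $(a,c)$, and the endpoints of $\mathcal J$ bound $Q$. The function $\ell$ is convex and lower semicontinuous. It vanishes at $(0,0,1)$, which lies in $\mathcal F$ because $1-\zeta/r+\zeta^2>0$ on $\mathcal J$.

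**Part I: Every learner gives a feasible triple.** Let $u$ be the unit vector in the direction of $\mathbb E[\theta\mid U]$, or a fixed unit vector if this mean is zero. Put $\rho=u^\top\bar\theta$. The best predictor based on $U$ is $x^\top\mathbb E[\theta\mid U]$, so

$$\mathsf{Risk}\ge\mathbb E\big[\|\theta\|^2(1-\rho^2)\big]. \tag{7}$$

Lemma 4.1 and $\|m\|^2\to q$ (Appendix A) give $\rho^2\le q+o_P(1)$. The event $\{\rho^2\le(1+q)/2\}$ therefore has probability tending to one. On this event, write

$$\varphi=u/\sqrt{1-\rho^2}=\hat a\bar\theta+e,\qquad e\perp\theta,\quad\|e\|=1.$$

Off this event, set $\hat a=0$ and let $\varphi=e$ be a unit vector orthogonal to $\theta$, chosen as a function of $\theta$. Then $(\hat a,e)$ is a function of $(\theta,U)$, and $\hat a$ is uniformly bounded. With $g_i=x_i^\top e$, let

$$\hat c=\frac1n\sum_is_ig_i,\qquad \hat c'=\frac1n\sum_iw_ig_i,\qquad \hat Q=\frac1n\sum_ig_i^2.$$

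These variables are bounded in every $L^j$, because $\|X\|_{\rm op}/\sqrt n$ and $\|w\|/\sqrt n$ are. Lemma 4.1 and the law of large numbers give

$$\mathsf{stat}(\varphi)=\mathsf t(\hat a,\hat c,\hat Q)+o_P(1),\qquad \hat c'=\sigma\hat a/\alpha+o_P(1).$$

By Lemma 4.2, $\Phi_\zeta(\hat a,\hat c,\hat Q)\ge-o_P(1)$ for each interior $\zeta$.

These moments need not concentrate, so we average them. Let $a_n=(\mathbb E\hat a^2)^{1/2}$ and $\eta=\hat a/a_n$, with $\eta=1$ if $a_n=0$. Define

$$c_n=\mathbb E[\eta\hat c],\qquad c_n'=\mathbb E[\eta\hat c'],\qquad Q_n=\mathbb E\hat Q.$$

We have $\mathbb E\eta^2=1$ and $a_n=\mathbb E[\eta\hat a]$. Applying Cauchy–Schwarz to each square in (3), and then using uniform integrability,

$$\Phi_\zeta(a_n,c_n,Q_n)\ge\mathbb E\,\Phi_\zeta(\hat a,\hat c,\hat Q)\ge-o(1). \tag{8}$$

Every subsequence thus has a further subsequence on which $(a_n,c_n,Q_n)\to(a,c,Q)\in\mathcal F$. The constraints at the endpoints of $\mathcal J$ follow by continuity. On this subsequence $c_n'\to\sigma a/\alpha$, and (7) with Jensen's inequality gives

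$$\liminf\mathsf{Risk}\ge\frac1{1+a^2}. \tag{9}$$

**Part II: Lower bound on leakage.** Since $L(1)=0$, assume $R<1$. Apply Part I along a subsequence on which $\mathsf{Leak}$ tends to its limit inferior. By (9), $a\ge a_R>0$, so $\eta$ is uniformly bounded.

The attacker can compute $(\hat a,s,w,g)$ for the target. When $\sigma=0$, the variable $w$ is independent of everything else and can be simulated. For a non-member, $(s,w,g)$ is standard normal and independent of $\hat a$. Data processing, the chain rule, and the Gaussian upper bound on entropy give

$$
\mathsf{Leak}\ge\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(g_n\mid\hat a,s_n,w_n)\,\|\,\mathsf N(0,1)\big)
\ge\tfrac12\Big(Q_n-1-\log\mathbb E\big(g_n-\eta(c_ns_n+c_n'w_n)\big)^2\Big).
$$

By exchangeability we may average the last square over all $n$ examples. Its expectation is therefore $Q_n-c_n^2-c_n'^2+o(1)$, which tends to $Q-\kappa$. Hence $\liminf\mathsf{Leak}\ge\ell(a,c,Q)$.

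Now move $(a,c,Q)$ toward $(0,0,1)$ until its first coordinate is $a_R$. By convexity the point stays in $\mathcal F$ and $\ell$ does not increase. Thus $\ell(a,c,Q)\ge L(R)$.

**Part III: Bayes risk and threshold.** The calculation in Appendix B.2 gives

$$\Phi_0(a,c,Q)=1-\lambda a^2-\frac\alpha q\Big(c-\frac{R_*a}\alpha\Big)^2.$$

So $a^2\le1/\lambda=a_{R_*}^2$ on $\mathcal F$, and equality forces $c=R_*a/\alpha$. At this pair $(a,c)$, the function $\zeta\mapsto\Phi_\zeta$ is linear and vanishes at the interior point $0$. Feasibility is then equivalent to zero slope, which gives

$$Q=1+\frac{1-2q}\alpha,\qquad \kappa=\frac{\alpha-q^2}{\alpha^2},\qquad Q-\kappa=\Big(1-\frac q\alpha\Big)^2.$$

Since $q/\alpha=R_*/(R_*+\sigma^2)$, this proves (iii). By convexity it also shows that (4) is feasible for every $R\in[R_*,1]$.

For (ii), put $v=Q-\kappa$, so that $2\ell=\kappa+(v-1-\log v)$. Thus $2\ell\ge\sigma^2a^2/\alpha^2$, with equality exactly when $c=0$ and $v=1$. By (3), that choice is feasible if and only if

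$$a^2\big[\sigma^2(1-\zeta/r)+\lambda(1-r\zeta)^2\big]\le\alpha(1-\zeta/r+\zeta^2)\qquad\text{for all }\zeta\in\mathcal J. \tag{10}$$

For $a=a_R$ this says $R\ge R_0$. The right side of (10) is positive, so $R_0<1$. No feasible triple has both $a\ge a_{R_*}$ and $c=0$, so $R_0>R_*$.

**Part IV: Attaining the bound.** Take a minimizer in (4), and approximate it by a triple $(a,c,Q)$ from Lemma 4.3. The spectral learner

$$\hat\theta=\frac a{1+a^2}(\tilde\theta+\tau\xi')$$

has limiting risk $1/(1+a^2)+O(\tau^2)$, by Lemma 4.1 and uniform integrability. If $L(R)<\infty$, then $\ell$ is continuous at the minimizer and Lemma 4.4 applies. So for each $\epsilon>0$, a learner of fixed degree has limiting risk within $\epsilon$ of $R$ and $\limsup\mathsf{Leak}\le L(R)+\epsilon$. If $L(R)=\infty$, the leakage bound is vacuous.

Let $\epsilon\to0$ slowly with $n$. Together with Part II, this proves (i). ∎

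## 5 Discussion

In Gaussian linear regression, the least leakage compatible with a given risk is determined by second moments, and spectral learners attain it. Label noise makes every nontrivial learner traceable. Without label noise, the leakage of standard estimators is avoidable, and the price of avoiding it is explicit.

The guarantees average over the data distribution, and Theorem 3 shows that they do not replace differential privacy. We determine the whole trade-off for mutual information, but for the advantage we determine only the point where it vanishes. The trade-off at positive advantage remains open, as does the trade-off against an attacker who knows a fixed fraction of the training set. Whitening extends our results to features with known covariance $\Sigma$ under the prior $\mathsf N(0,\Sigma^{-1}/d)$. Other priors give the attacker more directions to test and need further work.

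## Appendix A. Random matrix limits

Let $t_\pm=(1\pm r)^2$, and let $\nu$ be the semicircle law on $[t_-,t_+]$, with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi\alpha)$.

**Lemma A.1** (Marchenko–Pastur and Bai–Yin laws; Bai and Silverstein, 2010, Chapters 3 and 5). *The empirical spectral distribution of $M$ converges weakly, in probability, to*

$$\mu(dt)=(1-\alpha)_+\delta_0(dt)+\alpha t^{-1}\nu(dt).$$

*The largest $\min\{n,d\}$ eigenvalues of $M$ lie within $o_P(1)$ of $[t_-,t_+]$, and the others are zero.*

Let $\mathcal S$ be the support of $\mu$. Given $X$, the vector $h$ is centered Gaussian with covariance $(M^2+\sigma^2M)/d$. Gaussian quadratic forms concentrate around their means. So for $f$ continuous near $\mathcal S$, we have in probability

$$
h^\top f(M)h\to\alpha\int f(t)(t+\sigma^2)\,d\nu,\qquad \xi^\top f(M)\xi\to\int f\,d\mu,\qquad \xi^\top f(M)h\to0. \tag{11}
$$

These limits also cover forms in $m$, which corresponds to the filter $1/(t+\sigma^2)$. When $\sigma=0$, we have $t_->0$ and $h$ lies in the range of $M$, so we may modify this filter near zero.

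Equation (2) is equivalent to $1+\alpha+\sigma^2=q+\alpha/q$. It follows that

$$t+\sigma^2=(\alpha/q)B_\omega(t).$$

Substitute $t=1+\alpha+2r\cos\vartheta$, so that $B_\zeta=1+\zeta^2+2\zeta\cos\vartheta$. The Chebyshev polynomials $C_j=\sin((j+1)\vartheta)/\sin\vartheta$ are orthonormal under $\nu$. For $|\zeta|<1$, their generating function gives $1/B_\zeta=\sum_{j\ge0}(-\zeta)^jC_j$. Also $B_\omega=(1+\omega^2)C_0+\omega C_1$. Hence

$$
\int\frac{d\nu}{B_\zeta}=1,\qquad \int\frac{d\nu}{B_\zeta B_\omega}=\frac1{1-\zeta\omega},\qquad \int\frac{B_\omega}{B_\zeta}\,d\nu=1+\omega^2-\zeta\omega. \tag{12}
$$

In particular $\|m\|^2\to q$, which confirms that the Bayes risk tends to $R_*$.

## Appendix B. Proofs of the lemmas for Theorem 1

### B.1 Proof of Lemma 4.1

Given the data and $u$, the vector $\theta-m$ is centered Gaussian with covariance at most $I/d$. Therefore $(\theta-m)^\top u$ and $(\theta-m)^\top Mu$ are $o_P(1)$. Since $(M+\sigma^2I)m=h$, we obtain

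$$\theta^\top\varphi=A+o_P(1),\qquad \theta^\top M\varphi=H-\sigma^2A+o_P(1).$$

As $\|\theta\|\to1$, these are the first two claims. Next,

$$\sigma w^\top X\varphi/d=H-\theta^\top M\varphi=\sigma^2A+o_P(1),$$

which gives the third claim when $\sigma>0$. When $\sigma=0$, it holds because $w$ is independent of $Xu$. The fourth claim follows from the definition of $T$. ∎

### B.2 Proof of Lemma 4.2

Put $b=rc+\zeta a$. At the point $\mathsf t(a,c,Q)$, equation (2) gives

$$\frac{qH}\alpha-(1-\zeta\omega)A=\omega\Big(b-\frac{R_*a}r\Big).$$

Hence

$$\Psi_\zeta=B_\zeta(0)(1+a^2)+\zeta r(a^2+2ac+Q)-\Big(\frac1q-\frac\zeta r\Big)a^2-\frac1q\Big(b-\frac{R_*a}r\Big)^2.$$

Now substitute

$$B_\zeta(0)=1+\zeta^2-\frac\zeta r-\zeta r,\qquad \frac1q\Big(b-\frac{R_*a}r\Big)^2=b^2+\lambda\Big(b-\frac ar\Big)^2-\frac{R_*a^2}\alpha.$$

Outside the square $\lambda(b-a/r)^2$, the terms in $ac$ cancel. The coefficient of $c^2$ is $-\alpha$, and that of $a^2$ is $R_*/\alpha-\lambda=-\sigma^2/\alpha$. This is (3).

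For interior $\zeta$, we have $B_\zeta\ge(1-|\zeta|)^2$ on $[t_-,t_+]$. If $\alpha<1$, then also $B_\zeta(0)=(1-\zeta/r)(1-\zeta r)>0$. By Lemma A.1, $B\succ0$ with probability tending to one.

Let $z_1=m$ and $z_2=qh/\alpha-(1-\zeta\omega)m$. By (11) and (12),

$$m^\top B^{-1}m\to\frac q{1-\zeta\omega},\qquad \frac q\alpha\, m^\top B^{-1}h\to q,\qquad \frac{q^2}{\alpha^2}\,h^\top B^{-1}h\to q(1+\omega^2-\zeta\omega).$$

Consequently

$$(z_i^\top B^{-1}z_j)_{i,j\le2}\to\mathrm{diag}(\delta_1,\delta_2),\qquad \delta_1=\frac q{1-\zeta\omega},\quad\delta_2=q\omega^2. \tag{13}$$

By definition, $\Psi_\zeta(\mathsf{stat}(\varphi))=\varphi^\top B\varphi-\sum_j(z_j^\top\varphi)^2/\delta_j$. Take $\psi=\sum_j(z_j^\top\varphi)B^{-1}z_j/\delta_j$. Expanding $(\varphi-\psi)^\top B(\varphi-\psi)$ and using (13) gives (6). ∎

### B.3 Proof of Lemma 4.3

Let $\pi(dt)=\alpha(t+\sigma^2)\nu(dt)$. For $p$ continuous on $[t_-,t_+]$, define

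$$S(p)=\Big(\int\frac p{t+\sigma^2}\,d\pi,\ \int p\,d\pi,\ \int p^2\,d\pi,\ \int tp^2\,d\pi\Big).$$

By (11), $\mathsf{stat}(\tilde\theta)$ converges to $S(p_1)+(0,0,\int p_2^2\,d\mu,\int tp_2^2\,d\mu)$.

Let $t_0=\min\mathcal S$, and let $\mathcal N$ be the convex cone generated by $(0,0,1,t_0)$ and $(0,0,1,t_+)$. We can concentrate $p_2^2\,d\mu$ near $t_0$ and $t_+$. So by the Weierstrass theorem, every point of

$$\mathcal C=\{S(p):p\text{ continuous}\}+\mathcal N$$

is approximated by limits of $\mathsf{stat}(\tilde\theta)$. The set $\mathcal C$ is convex. Indeed, a convex combination of points $S(p_j)$ equals $S(\bar p)$, for the averaged function $\bar p$, plus $(0,0,\int V\,d\pi,\int tV\,d\pi)\in\mathcal N$. Here $V(t)\ge0$ is the variance of the values $p_j(t)$.

Fix a point of $\mathcal F$, and let $(A,H,N,T)$ be its image under $\mathsf t$. We show that $(N,T)$ lies in the closure of the slice $\mathcal C_{A,H}=\{(N',T'):(A,H,N',T')\in\mathcal C\}$. We first claim that

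$$\inf_{(N',T')\in\mathcal C_{A,H}}\Psi_\zeta(A,H,N',T')\le0\qquad\text{for every }\zeta\in\mathcal J. \tag{14}$$

Suppose $|\zeta|<1$. In $L^2(\pi)$, replace $m$, $h$ and $B$ by $1/(t+\sigma^2)$, $1$ and multiplication by $B_\zeta$. Then (13) holds as an exact identity. Its Gram matrix is invertible, so there is a function $p_\zeta$ in the span of $z_1/B_\zeta$ and $z_2/B_\zeta$ with the prescribed $(A,H)$. The calculation that gave (6) now gives $\Psi_\zeta(S(p_\zeta))=0$.

For $\zeta=\pm1$, use $p_{\zeta'}$ with $\zeta'\to\zeta$. The inequality $B_\zeta\le B_{\zeta'}/|\zeta'|$ on $[t_-,t_+]$ gives $\limsup\Psi_\zeta(S(p_{\zeta'}))\le0$. This proves (14).

Suppose now that $(N,T)$ lies outside the closure of the slice. Then some nonzero $(b_0,b_1)$ satisfies

$$b_0N+b_1T<\inf_{\mathcal C_{A,H}}(b_0N'+b_1T').$$

Since $\mathcal C+\mathcal N\subset\mathcal C$, the function $b_0+b_1t$ is nonnegative at $t_0$ and $t_+$. As $\zeta$ crosses $\mathcal J$, the nonzero vector $(B_\zeta(t_0),B_\zeta(t_+))$ moves continuously from one axis of the nonnegative quadrant to the other. So $b_0+b_1t$ is a positive multiple of some $B_\zeta(t)$ with $\zeta\in\mathcal J$. Then (14) implies $\Psi_\zeta(A,H,N,T)<0$, which contradicts the definition of $\mathcal F$.

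Thus polynomials achieve limits $(A',H',N',T')$ arbitrarily close to $(A,H,N,T)$. Rescale them by $(N'-A'^2)^{-1/2}$, which is close to one. The limit then has the form $\mathsf t(a,c,Q)$, with $(a,c,Q)$ close to the given point. ∎

### B.4 Proof of Lemma 4.4

In this proof $(x,y,w,s)$ denotes the values for example $n$. A subscript $-$ marks a quantity computed without that example, so $M=M_-+xx^\top/d$ and $h=h_-+xy/d$. We write $O_*(\delta)$ for a variable whose $L^j$ norm is $O(\delta)$ for every fixed $j$. Note that $\|M\|_{\rm op}=O_*(1)$.

**Part I: Leave-one-out expansion.** Apply the identity $Mz=M_-z+x(x^\top z)/d$ repeatedly. For a fixed $J$ this gives

$$\Delta:=\tilde\theta-\tilde\theta_-=\frac1d\sum_{j=0}^J\beta_jM_-^jx. \tag{15}$$

Each $\beta_j$ is a linear combination of $y$, the $x^\top M_-^ih_-$ and the $x^\top M_-^i\xi$. Its coefficients are fixed polynomials in the variables $x^\top M_-^ix/d$. Since $x$ is independent of $(\theta,M_-,h_-,\xi)$, we have $\beta_j=O_*(1)$, and each $x^\top M_-^ix/d$ converges in probability to a constant. It follows that $x^\top\tilde\theta=O_*(1)$ and

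$$x^\top\tilde\theta=b_0y+x^\top v+o_P(1),\qquad v=p_3(M_-)h_-+p_4(M_-)\xi, \tag{16}$$

for a constant $b_0$ and fixed polynomials $p_3,p_4$. By (11) and Lemma 4.1, $\|v\|$ and $\bar\theta^\top v$ converge in probability to constants. Likewise $\|\tilde\theta_-\|^2\to1+a^2$ and $\bar\theta^\top\tilde\theta_-\to a$.

Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(\theta,x_1,\dots,x_k)$, and let $\Pi^\perp=I-\Pi$. Equation (15) and the independence of $x$ give

$$\|\Delta\|=O_*(d^{-1/2}),\qquad \|\Pi\Delta\|=O_*(\sqrt{k+1}/d),\qquad \Delta^\top\Pi^\perp\tilde\theta_-=O_*(1/d). \tag{17}$$

We also have

$$\Pi v=(\bar\theta^\top v)\bar\theta+o_P(1),\qquad \Pi\tilde\theta_-=a\bar\theta+o_P(1) \tag{18}$$

in Euclidean norm. To see this, put $x_i'=x_i-s_i\bar\theta$. Since $k=o(d)$, the Gram matrix of $x_1',\dots,x_k'$ has least eigenvalue at least $d/2$ with probability tending to one. On that event,

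$$\|\Pi v-(\bar\theta^\top v)\bar\theta\|^2\le\frac2d\sum_{i\le k}(v^\top x_i')^2.$$

By exchangeability of the first $n-1$ examples, the right side has mean $O(k/d)$. The same argument applies to $\tilde\theta_-$.

**Part II: A Gaussian coupling.** Let $\mathcal G$ be generated by $\theta$, $Z_{1:k}$, $\Pi\tilde\theta_-$ and $b_-=\|\Pi^\perp\tilde\theta_-\|$. It is independent of $(x,w)$, and $b_-\to1$ in probability. Put $\hat x=\Pi^\perp x/\|\Pi^\perp x\|$.

Apply a rotation of $V^\perp$ to $x_{k+1},\dots,x_{n-1}$ and $\xi$. This preserves their joint law, the labels, and the variables generating $\mathcal G$, and it rotates $v$. So given $(\mathcal G,x,w)$, the direction of $\Pi^\perp v$ is uniform in $V^\perp$.

Let $g$ be the normal quantile transform of the cosine between $\Pi^\perp v$ and $\hat x$, or an independent standard normal if $\Pi^\perp v=0$. Then $g\sim\mathsf N(0,1)$ is independent of $(\mathcal G,x,w)$, and $x^\top\Pi^\perp v=\|\Pi^\perp v\|g+o_P(1)$.

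By (16) and (18), $x^\top\tilde\theta$ is a fixed linear combination of $s,w,g$ up to an error that vanishes in probability, and hence in $L^2$. Exchangeability and Lemma 4.1 give the limits of $\mathbb E[s\,x^\top\tilde\theta]$, $\mathbb E[w\,x^\top\tilde\theta]$ and $\mathbb E(x^\top\tilde\theta)^2$. These identify the coefficients:

$$x^\top\tilde\theta=as+\gamma+o_P(1),\qquad \gamma:=cs+\frac{\sigma a}\alpha w+\sqrt{Q-\kappa}\,g.$$

Decompose

$$\tilde\theta=\Pi\tilde\theta+\frac G{\sqrt d}\hat x+be,$$

where $b\ge0$ and $e$ is a unit vector orthogonal to $V$ and $x$. Rotations that fix both $V$ and $x$ show that $e$ is uniform on its sphere given $(\mathcal G,x,w,g)$. By (17) and (18), $x^\top\Pi\tilde\theta=as+o_P(1)$. Since $\|\Pi^\perp x\|^2/d\to1$, we get $G=\gamma+o_P(1)$. From (17) and the independence of $x$ we also get

$$G=O_*(1),\qquad b^2-b_-^2=O_*(1/d).$$

Let $\chi$ be an independent chi variable with $d-k-2$ degrees of freedom, and define

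$$\Gamma=\gamma\hat x+\chi e,\qquad \theta'=\Pi\tilde\theta_-+b_-\Gamma/\|\Gamma\|.$$

Given $(\mathcal G,x,w)$, the vector $\Gamma$ is Gaussian on $V^\perp$. Its coordinate along $\hat x$ has mean $cs+\sigma aw/\alpha$ and variance $Q-\kappa$. Its other coordinates are independent standard normals. We have

$$
d\|\tilde\theta-\theta'\|^2=d\|\Pi\Delta\|^2+\Big(G-\frac{\sqrt d\,b_-\gamma}{\|\Gamma\|}\Big)^2+d\Big(b-\frac{b_-\chi}{\|\Gamma\|}\Big)^2.
$$

Each term is both $o_P(1)$ and $O_*(1)$. For the last term, use

$$|b-b_-|\le\min\big\{|b^2-b_-^2|/b_-,\ |b^2-b_-^2|^{1/2}\big\},\qquad 0\le1-\chi/\|\Gamma\|\le\gamma^2/\chi^2.$$

Therefore

$$d\,\mathbb E\|\tilde\theta-\theta'\|^2\to0. \tag{19}$$

**Part III: Bounding the information.** Condition on $(\mathcal G,x,w)$. Let $P$ and $P'$ be the laws of $\tilde\theta+\tau\xi'$ and $\theta'+\tau\xi'$. Define $P_0$ in the same way as $P'$, but with $\Gamma$ standard normal on $V^\perp$. Then $P_0$ depends only on $\mathcal G$. Since $\mathcal G$ is independent of $(x,w)$,

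$$\mathsf{Leak}_k\le I(U;x,w\mid\mathcal G)\le\mathbb E\,\mathrm{KL}(P\,\|\,P_0).$$

Convexity of KL and (19) give

$$\mathbb E\,\mathrm{KL}(P\,\|\,P')\le\frac d{2\tau^2}\mathbb E\|\tilde\theta-\theta'\|^2\to0.$$

For $\epsilon>0$, apply the Donsker–Varadhan inequality to the function $\epsilon\log(dP'/dP_0)$. This yields

$$\mathrm{KL}(P\,\|\,P_0)\le(1+1/\epsilon)\,\mathrm{KL}(P\,\|\,P')+D_{1+\epsilon}(P'\,\|\,P_0),$$

where $D_{1+\epsilon}$ is the Rényi divergence. By data processing, the last term is at most the Rényi divergence between the two Gaussian laws of $\Gamma$. Put $v_0=Q-\kappa$, and take $\epsilon$ small enough that $v_\epsilon=1+\epsilon(1-v_0)>0$. The expectation of that Gaussian divergence is

$$\frac{(1+\epsilon)\kappa}{2v_\epsilon}-\frac12\log v_0-\frac1{2\epsilon}\log v_\epsilon.$$

Let $n\to\infty$ and then $\epsilon\downarrow0$. The bound tends to $\frac12(\kappa+v_0-1-\log v_0)=\ell(a,c,Q)$. ∎

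## Appendix C. Proof of Theorem 2

Suppose $\mathsf{Adv}\to0$. Use the construction in Part I of Section 4.2, along a subsequence on which the risk tends to its limit inferior. If the limit triple has $a=0$, then (9) proves both lower bounds. Assume therefore that $a>0$, so that $\eta$ is bounded.

**Part I: The correlations vanish.** The law of $(\hat a,s_n,w_n,g_n)$ is within $\mathsf{Adv}$ of $\mathrm{Law}(\hat a)\otimes\mathsf N(0,I_3)$ in total variation. The variables $\eta s_ng_n$ and $\eta w_ng_n$ are bounded in $L^{3/2}$, so their means tend to zero. Hence $c=0$ and $\sigma a=0$. If $\sigma>0$ this is a contradiction, which proves (i).

**Part II: Outliers do not help.** Let $\sigma=0$, so that $\alpha<1$. We show that $(a,0,1)\in\mathcal F$. The difficulty is that a few large values $g_i$ could make $Q$ exceed one without affecting the advantage.

Choose $K=K_n\to\infty$ with $K^2\mathsf{Adv}\to0$, and define

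$$\mathcal O=\{i:|g_i|>K\},\qquad \hat Q_K=\frac1n\sum_{i\notin\mathcal O}g_i^2.$$

Then $\mathbb E\hat Q_K\to1$, so $Q\ge1$. For $\zeta\le0$ this gives $\Phi_\zeta(a,0,1)\ge\Phi_\zeta(a,0,Q)\ge0$.

Now let $0<\zeta<r$. Since $B_\zeta(0)>0$, we have $B_\zeta(M)\succeq\frac\zeta{rd}\sum_{i\in\mathcal O}x_ix_i^\top$. Put $b_i=\hat as_i-x_i^\top\psi$, with $\psi$ as in (6). Then

$$\Phi_\zeta(\hat a,\hat c,\hat Q)\ge\frac\zeta{rd}\sum_{i\in\mathcal O}(g_i+b_i)^2-o_P(1). \tag{20}$$

Multiplying $(X,y)$ on the left by an orthogonal matrix preserves its law and leaves $M,h,m$ unchanged. So $XB^{-1}m$ and $XB^{-1}h$ are spherically symmetric in $\mathbb R^n$, with norms $O_P(\sqrt n)$. It follows that $n^{-1}\sum_ib_i^4=O_P(1)$. Since $|\mathcal O|/n\le\hat Q/K^2$, Hölder's inequality gives

$$\frac1n\sum_{i\in\mathcal O}|g_ib_i|\le\hat Q^{1/2}\Big(\frac{|\mathcal O|}n\Big)^{1/4}\Big(\frac1n\sum_ib_i^4\Big)^{1/4}=o_P(1).$$

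The right side of (20) is therefore at least $\zeta r(\hat Q-\hat Q_K)-o_P(1)$. Equivalently, $\Phi_\zeta(\hat a,\hat c,\hat Q_K)\ge-o_P(1)$. Averaging as in (8) gives $\Phi_\zeta(a,0,1)\ge0$, and continuity covers $\zeta=r$.

Thus $(a,0,1)\in\mathcal F$. By (9) and (10), $\liminf\mathsf{Risk}\ge R_0$. Theorem 1 gives $L(R_0)=0$, so by Pinsker's inequality its spectral learners hide with risk tending to $R_0$.

**Part III: Evaluating the threshold.** Here $\lambda=(1-\alpha)/\alpha$, and (5) becomes

$$\frac{1-R_0}{R_0}=\frac{\alpha^2}{1-\alpha}\min_{-1\le\zeta\le r}F(\zeta),\qquad F(\zeta)=\frac{1-\zeta/r+\zeta^2}{(1-r\zeta)^2}.$$

We have $F'(\zeta)=(\zeta+2r-1/r)/(1-r\zeta)^3$ and $1/r-2r>-1$. So the minimizer is $\min\{r,\,1/r-2r\}$.

If $\alpha\ge1/3$, the minimum is $(4\alpha-1)/(4\alpha^2)$, which gives $R_0=\frac43(1-\alpha)$. If $\alpha\le1/3$, the minimum is $\alpha/(1-\alpha)^2$, which gives $(1-R_0)/R_0=\alpha^3/(1-\alpha)^3$. ∎

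## Appendix D. Proof of Theorem 3

For (i), the lower bounds follow from monotonicity in $k$. The upper bounds follow from Part IV of Section 4.2, since Lemma 4.4 covers every $k=o(n)$.

For (ii), suppose $\mathsf{Adv}_k\to0$ and $k\ge\delta n$ for some $\delta>0$ and all large $n$. Take $u$ and $\rho$ as in (7), and change the sign of $u$ so that $u^\top\bar\theta=|\rho|$. Then $u$ is a function of $(\theta,U)$. By (7), it suffices to show that $\mathbb E|\rho|\to0$.

**Part I: Reduction to a polynomial statistic.** By rotational symmetry, $\mathbb E[m\mid\theta]$ is parallel to $\theta$. Since $m^\top\bar\theta\to q$, it equals $q\bar\theta+o(1)$ in $L^1$. Lemma 4.1 then gives

$$\mathbb E\big[u^\top(m-\mathbb E[m\mid\theta])\big]=(1-q)\,\mathbb E|\rho|+o(1).$$

By (11) and uniform integrability, we can make $\limsup\mathbb E\|m-p(M)h\|^2$ arbitrarily small by choosing a fixed polynomial $p$. It is therefore enough to prove, for each $\tilde m=p(M)h$, that

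$$\mathbb E\big[u^\top(\tilde m-\mathbb E[\tilde m\mid\theta])\big]\to0. \tag{21}$$

The vector $\tilde m$ is a symmetric sum of terms, each involving at most $J=\deg p+1$ examples. Given $\theta$, its Hoeffding decomposition thus has the form $\tilde m=\sum_{|S|\le J}\tilde m_S$. Let $E_j=\sum_{|S|=j}\mathbb E[u^\top\tilde m_S]$. The left side of (21) is $E_1+\dots+E_J$.

Put $F_l=\mathbb E[\tilde m\mid\theta,Z_{1:l}]$. Then $F_l-F_{l-1}$ is the sum of $\tilde m_S$ over the sets $S\subset\{1,\dots,l\}$ that contain $l$. By exchangeability,

$$n\,\mathbb E\big[u^\top(F_l-F_{l-1})\big]=\sum_{j=1}^J\frac{n\binom{l-1}{j-1}}{\binom nj}E_j. \tag{22}$$

Take $l=\lfloor i\delta n/J\rfloor$ for $i=1,\dots,J$. The coefficient matrix in (22) converges to $\big(j(i\delta/J)^{j-1}\big)_{i,j}$, a Vandermonde matrix with rescaled columns, which is invertible. So (21) follows once the left side of (22) tends to zero for these values of $l$.

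**Part II: The attack.** The attacker knows $\theta$, $U$ and $Z_{1:l-1}$, and simulates $n-l$ fresh examples. Let $\Delta$ be the change in $\tilde m$ when the target is added to these $n-1$ examples. The test statistic is $Y=d\,u^\top\Delta$. By exchangeability we may take the member target to be $Z_l$, and then

$$\mathbb E_{\rm in}Y-\mathbb E_{\rm out}Y=d\,\mathbb E\big[u^\top(F_l-F_{l-1})\big]. \tag{23}$$

We claim that $Y$ is bounded in $L^{3/2}$ under both hypotheses. Let $x$ be the input of the target, and let $M$ and $M_-$ now refer to the attacker's dataset with and without it. Under either hypothesis this dataset has the law in Assumption A1, so (15) holds with $\beta_j=O_*(1)$.

For a non-member, $x$ is independent of $(u,M_-)$, and so $Y=O_*(1)$. For a member, substitute $M_-=M-xx^\top/d$ in (15) to get

$$Y=\sum_{j\le J}\beta_j'\,x_l^\top M^ju,\qquad \beta_j'=O_*(1).$$

Exchangeability of the first $l$ examples gives

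$$\mathbb E(x_l^\top M^ju)^2=\frac1l\,\mathbb E\sum_{i\le l}(x_i^\top M^ju)^2\le\frac dl\,\mathbb E\|M\|_{\rm op}^{2j+1}=O(1).$$

Hölder's inequality proves the claim.

Finally, couple the two versions of $Y$ so that they differ with probability at most $\mathsf{Adv}_{l-1}\le\mathsf{Adv}_k$. Hölder's inequality bounds (23) in absolute value by $O(\mathsf{Adv}_k^{1/3})$, which tends to zero. This proves (21) and the theorem. ∎
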